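# How Many Hyperplanes Does a Gate Need? Exploration in Gated Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gated Linear Contextual Bandits (GLCB) explores using a pseudocount built from the halfspace gates of a network. We determine when this pseudocount suffices for Lipschitz rewards and arbitrary context sequences in dimension $d$. For its hard-minimum form, any gates, and any value estimator satisfying a local accuracy condition, we find the worst-case regret up to absolute constants. With at most $d$ hyperplanes per gate the regret is linear, whatever the size of the network. With $d+1$ independent random hyperplanes per gate, the best size gives $\tilde\Theta(T^{(d+2)/(d+3)})$. Drawing the hyperplanes from a shared pool gives the minimax rate $\tilde O(T^{(d+1)/(d+2)})$ with an online algorithm. We also give one i.i.d. problem on which unmodified GLCB, with any network, has linear regret with positive probability.

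## 1 Introduction

A contextual bandit algorithm rarely sees the same context twice, so count-based exploration needs counts that generalize. Bellemare et al. [2] obtain such pseudocounts from density models, and Tang et al. [3] count visits to the buckets of a hyperplane hash. Sezener et al. [1] observed that a Gated Linear Network (GLN) [4] already contains one such hash per neuron. Their algorithm, GLCB, combines the resulting counts by a soft minimum. It performs well on benchmarks, but its analysis is only asymptotic.

The closest theory concerns a single partition of the state space. Ali Taïga et al. [5] compare density-based pseudocounts with the counts of a state aggregation, and show that they can cause both under- and over-exploration. Counting on a suitably fine partition gives the minimax regret $T^{(d+1)/(d+2)}$ for Lipschitz rewards, up to logarithms [6, 7]. GLCB instead uses many coarse, overlapping partitions, as a count-min sketch does [8]. One might hope that enough coarse partitions act like one fine partition, since together they separate any two distant contexts.

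In this work we ask whether they do. A cell cut out by at most $d$ hyperplanes is unbounded, so all the counters of a context can be filled by data far away from it. We show that this forces linear regret at every network size. One more hyperplane allows bounded cells, but independent hyperplanes produce small cells so rarely that the regret is that of dimension $d+1$. Sharing hyperplanes between gates removes this loss. To our knowledge these are the first finite-time regret bounds for this pseudocount. Separately, we show that the asymptotic guarantee claimed in [1] is false as stated.

## 2 Background

**Contextual bandits.** Let $\mathcal X=[0,1]^d$, with $A\ge2$ actions. An *instance* consists of contexts $x_1,\dots,x_T$ and functions $Q(\cdot,a):\mathcal X\to[0,1]$ that are 1-Lipschitz in the Euclidean norm. Playing $a_t$ yields a Bernoulli reward $r_t$ with mean $Q(x_t,a_t)$. Define
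$$\mathrm{Regret}_T=\sum_{t\le T}\big(\max_aQ(x_t,a)-Q(x_t,a_t)\big),\qquad R_T=\sup_{\text{instances}}\mathbb E\,\mathrm{Regret}_T .$$

**Gates.** Each of $U$ units has a gate $g_u$ mapping $\mathcal X$ to a finite set of signatures. The *cells* of $x$ are the sets $G_u(x)=\{y\in\mathcal X:g_u(y)=g_u(x)\}$. A *$k$-gate* outputs $k$ bits of the form $\mathbb 1[v\cdot x\ge s]$. A *random hyperplane* has $v$ uniform on the sphere and an independent offset $s$ with a bounded, continuous, positive density, such as the Gaussian used in [1].

**Gated Linear Networks.** The units are arranged in layers. The input $z$ of a unit consists of a constant bias and the logits of the previous layer's outputs, or of the coordinates of $x$ in the first layer. The signature selects a weight vector $w$. The unit predicts and learns by
$$p_u=\mathrm{clip}_{[\epsilon,1-\epsilon]}\,\sigma(w\cdot z),\qquad w\leftarrow\mathrm{clip}_{[-b,b]}\big(w-\eta(p_u-r_t)z\big),$$
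where $\sigma$ is the sigmoid. The last unit gives the network's prediction.

**The GLCB policy.** Let $N_t(B,a)$ count the rounds before $t$ in which $a$ was played at a context in $B$. Given estimates $\hat Q_t(a)$ of $Q(x_t,a)$, the policy maximizes the *index*
$$\hat Q_t(a)+\frac{\beta_t}{\sqrt{\hat N_t(a)}},\qquad \hat N_t(a)=\min_uN_t(G_u(x_t),a),\qquad\beta_t=C\sqrt{\log t}.\tag{1}$$
A zero pseudocount gives an infinite index, and ties are broken arbitrarily. GLCB obtains $\hat Q_t(a)$ from one GLN per action, all with the same gates.

The analysis in [1] treats the pseudocount as a minimum in the limit. Its definition there is an average of the $U$ counts $N_u$, with weights proportional to $(t-1)^{-N_u/N_{\max}}$. The two can differ greatly: for counts near $(0,t/2,t)$ the average is of order $\sqrt t$. We use the minimum, which gives the larger bonus, and say when a result also covers the average.

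## 3 Value Estimation with Gated Pseudocounts

In Sections 3 and 4 we take $T\ge25$ and $C\ge8$, and write $\beta=\beta_T$. The gates and $C$ may depend on $T$.

**Faithful estimators.** An unrestricted estimator could contain its own exploration rule. To isolate the pseudocount, we consider estimators that stay within the range of values supported by nearby data.

Call round $t$ *good* if, for every action $a$ and every closed ball $B$ centred at $x_t$ (radius zero included) with $n=N_t(B,a)\ge1$,
$$\min_\tau Q(x_\tau,a)-\frac{\beta_t}{2\sqrt n}\ \le\ \hat Q_t(a)\ \le\ \max_\tau Q(x_\tau,a)+\frac{\beta_t}{2\sqrt n},\tag{2}$$
where $\tau$ ranges over those $n$ rounds. An estimator is *faithful* if, for every instance and all gates, round $t$ is good with probability at least $1-1/(2t^2)$.

Write $I_t(B,a)$ for the interval of radius $\beta_t/(4\sqrt n)$ around the average reward of the $n$ plays of $a$ in $B$, or $\mathbb R$ if $n=0$. The following construction is in the spirit of the intersection of confidence intervals [9].

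**Lemma 1 (faithful estimators exist).** *Start from any prediction and project it successively onto $I_t(B,a)$, for the balls $B$ centred at $x_t$ that pass through an earlier context, from largest to smallest. The result is faithful.*

**An online estimator.** This construction stores past contexts. Our upper bounds also hold for the following algorithm, which only adds a reward sum to each counter and a precomputed diameter to each cell.

> **Algorithm 1 (clipped GLCB).** In round $t$:
> 1. Let $G$ be a cell of $x_t$ with smallest diameter.
> 2. For each $a$, project the GLN prediction onto $I_t(G,a)$ to obtain $\hat Q_t(a)$.
> 3. Play an action maximizing (1), and update its network, counters and reward sums.

**Resolution and capacity.** Two quantities describe the gates. The *resolution* is
$$h=\sup_x\min_u\operatorname{diam}G_u(x).$$
A term of a sequence of contexts is *fresh* if one of its cells contains no earlier term. The *capacity* $M$ is the greatest length of a sequence whose terms are all fresh. It is at most the total number of cells, and is an analogue of the eluder dimension [10].

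## 4 Worst-Case Regret

We state the results here and prove them in the Appendix. The first shows that $h$ and $M$ determine the regret, whichever faithful estimator is used.

**Theorem 2 (regret of the pseudocount).** *There is an absolute constant $c>0$ such that, for all fixed gates and every faithful estimator,*
$$c\min\{T,\ hT+\beta\sqrt{AMT}\}\ \le\ R_T\ \le\ 2hT+6\beta\sqrt{AMT}+1 .$$
*The upper bound also holds for Algorithm 1.*

Any $d$ vectors have nonnegative inner product with some unit vector: take one orthogonal to the first $d-1$ and choose its sign. For $k\le d$, each cell of the centre of the cube therefore contains a segment reaching the boundary. Hence $h\ge1/2$.

**Corollary 3 (too few hyperplanes).** *If every gate has at most $d$ hyperplanes, then $R_T\ge cT/2$ for every faithful estimator, every number of units and every placement of the hyperplanes.*

Next we draw the gates at random, as in [1]. The expectation in $R_T$ now includes the gates, so a hard instance must be chosen without seeing them. In the next two theorems, $c$ and $K$ depend only on $d$ and the hyperplane distribution.

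**Theorem 4 (independent hyperplanes).** *Form $U$ $k$-gates from $Uk$ independent random hyperplanes. Put $h_0=1$ if $k\le d$, and $h_0=1/(kU^{1/(d+1)})$ otherwise. For every faithful estimator,*
$$c\min\{T,\ h_0T+\beta\sqrt{AUk^dT}\}\ \le\ R_T\ \le\ K\big(h_0T\log T+\beta\sqrt{AUk^dT}\big).$$
*The upper bound also holds for Algorithm 1.*

For $k>d$ we have $Uk^d=h_0^{-(d+1)}/k$. Take $C=8$ and $d<k\le(T/A)^{1/(d+2)}$. Balancing the two terms gives
$$\min_UR_T=\tilde\Theta\Big((A/k)^{\frac1{d+3}}\;T^{\frac{d+2}{d+3}}\Big),$$
where the tilde hides powers of $\log T$. So no fixed $k$ attains the minimax exponent. For fixed $k$, independent gates need capacity about $h^{-(d+1)}$ to reach resolution $h$, whereas a grid needs $h^{-d}$. Reusing hyperplanes removes the excess.

**Theorem 5 (shared hyperplanes).** *Let $A\le T$ and $C=8$. Draw a pool of $n=\lceil(T/A)^{1/(d+2)}\rceil+d$ independent random hyperplanes. Let each of $U\ge n^{d+1}\log(Tn^{d+1})$ gates independently sample $d+1$ of them, uniformly with replacement. Then, for Algorithm 1 and for every faithful estimator,*
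$$R_T\le K\,A^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\log T .$$

## 5 Asymptotic Inconsistency

We now return to unmodified GLCB with i.i.d. contexts. Let the contexts be uniform on $D=[1/4,3/4]^d$, write $\xi$ for the first coordinate, and take two actions with the 7-Lipschitz means
$$Q(x,1)=1-\xi+\min\{\tfrac12,\ 8(\xi-\tfrac9{16})_+\},\qquad Q(x,2)=\xi.\tag{3}$$

**Theorem 6 (inconsistency of GLCB).** *Take any GLN with measurable gates, $0<\epsilon<1/4$ and $b\ge1$, and any $C>0$. Let the pseudocount be any value between the smallest and largest of the $U$ counts. Let the $n$th update of each network use learning rate $\eta_n$, where $\eta_n$ is nonincreasing, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Then on problem (3), with positive probability,*
$$\liminf_{T\to\infty}\mathrm{Regret}_T/T\ge1/32 .$$

This covers the soft minimum and the learning rates of [1]. It contradicts the conclusion of [1, Thms. 5–6 and Cor. 7] that a large enough network almost surely makes the average regret arbitrarily small. That argument invokes a capacity theorem from [4] for networks trained on the whole context distribution. In GLCB, each network is trained only where its action is played. On (3), the $O(\log t)$ exploratory plays can be too few to correct it.

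## 6 Discussion

Many coarse gates can replace a fine partition for exploration, but only from $d+1$ hyperplanes per gate onward. At that threshold, three changes make GLCB minimax optimal in $T$ up to logarithms: a hard minimum, a shared pool of hyperplanes, and clipping to the confidence interval of the smallest cell.

All seven experiments in [1] have $k\le d$. Our results do not dispute their findings, which concern short horizons, particular data and much smaller $C$. The lower bounds of Section 4 use context sequences that are not i.i.d., and the optimal rates for i.i.d. contexts remain open. The failure probability in Theorem 6 depends on the network and may be very small.

## References

[1] E. Sezener, M. Hutter, D. Budden, J. Wang, J. Veness. Online learning in contextual bandits using gated linear networks. *NeurIPS*, 2020.

[2] M. Bellemare et al. Unifying count-based exploration and intrinsic motivation. *NeurIPS*, 2016.

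[3] H. Tang et al. #Exploration: A study of count-based exploration for deep reinforcement learning. *NeurIPS*, 2017.

[4] J. Veness et al. Online learning with gated linear networks. arXiv:1712.01897, 2017.

[5] A. Ali Taïga, A. Courville, M. Bellemare. Approximate exploration through state abstraction. arXiv:1808.09819, 2018.

[6] P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

[7] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

[8] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[9] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[10] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[11] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

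## A Proofs: Arbitrary Gates

**Concentration.** Fix $t\ge2$ and at most $t$ sets determined by the contexts and gates. Let $\bar Q(B,a)$ be the average of $Q(x_\tau,a)$ over the earlier plays of $a$ in $B$. Number the actions in order of first use, so that at most $t$ numbers occur.

For each set, action number and $n<t$, apply the Hoeffding–Azuma inequality to the first $n$ such plays. Their average noise exceeds $\beta_t/(4\sqrt n)$ in absolute value with probability at most $2e^{-\beta_t^2/8}\le2t^{-8}$. So, except with probability $2t^{-5}\le1/(2t^2)$,
$$\bar Q(B,a)\in I_t(B,a)\quad\text{for all these } B \text{ and all } a \text{ with } N_t(B,a)\ge1.\tag{4}$$

**Proof of Lemma 1.** It suffices to check (2) for the balls used in the construction. Assume (4) for them, and let $J$ be the interval spanned by the means of the plays of $a$ in $B$. After the step for $B$, the estimate is within $\beta_t/(2\sqrt n)$ of $\bar Q(B,a)\in J$. A later step, for $B'\subset B$, moves it towards $\bar Q(B',a)\in J$ without passing that point. Its distance to $J$ therefore never increases. ∎

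For a faithful estimator, all rounds are good with probability at least $1/2$, conditionally on the gates. We use this event in the next two proofs. We also use one consequence of (2), obtained from a ball containing $\mathcal X$. If all earlier plays of $a$ had the same mean $\mu$ and $\hat N_t(a)>0$, then
$$\mu+\frac{\beta_t}{2\sqrt{\hat N_t(a)}}\ \le\ \text{index of }a\ \le\ \mu+\frac{3\beta_t}{2\sqrt{\hat N_t(a)}}.\tag{5}$$

**Lemma 7 (over-exploration).** *Suppose each term of a fixed sequence $y_1,\dots,y_m$ is fresh with probability at least $p$ over the gates. Then $R_T\ge\frac p{1600}\min\{T,\beta\sqrt{AmT}\}$ for every faithful estimator.*

*Proof.* Truncating the sequence at $\lfloor T/2\rfloor$ terms does not change the bound, so assume $m\le T/2$. Put $n=\lfloor T/m\rfloor\ge2$ and $\Delta=\min\{1/2,\beta\sqrt{A/n}\}$. Give action 1 the constant mean $1/2+\Delta$ and the others $1/2$. Present each $y_j$ for a block of $n$ rounds, and fill any remaining rounds arbitrarily.

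Suppose $j\ge m/2$, $y_j$ is fresh and all rounds are good. We claim that block $j$ has at least $n/100$ suboptimal plays. If not, let $t$ be the last play of action 1 in the block. Then $t\ge0.99jn\ge T/5\ge\sqrt T$, so $\beta_t\ge\beta/\sqrt2$. Put $\gamma=\beta_t\sqrt{(A-1)/n}$, so that $\Delta\le2\gamma$.

Action 1 has already been played at $y_j$ at least $\lfloor0.99n\rfloor\ge n/2$ times. By (5), its index is at most $\frac12+(2+\frac3{\sqrt2})\gamma$. Some other action has fewer than $n/(100(A-1))$ plays in the block. By freshness its pseudocount is no larger, so its index is at least $\frac12+5\gamma$. This contradicts the choice of action 1.

The expected regret is thus at least $\frac m2\cdot\frac p2\cdot\frac{n\Delta}{100}\ge\frac{p\Delta T}{800}$, which gives the bound. ∎

**Lemma 8 (under-exploration).** *Let $y_1,\dots,y_m\in\mathcal X$ lie at distance at least $2\rho$ from $x\in\mathcal X$, where $12\beta\sqrt{Am/T}\le\rho\le1/2$. Suppose that, with probability at least $p$ over the gates, every cell of $x$ contains some $y_i$. Then $R_T\ge p\rho T/32$ for every faithful estimator.*

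*Proof.* Define
$$Q(y,1)=\tfrac12+(\rho-|y-x|)_+,\qquad Q(y,a)=\tfrac12+\tfrac\rho2-\min\{\rho,(|y-x|-\rho)_+\}\quad(a\ge2).$$
Let $x'$ be the point of the segment $[x,y_1]$ at distance $\rho$ from $x$. Action 1 is best by $\rho/2$ at $x$ and at each $y_i$, and is worst by $\rho/2$ at $x'$.

Put $n=\lceil16\beta^2/\rho^2\rceil$, so that $\beta/\sqrt n\le\rho/4$ and $Amn\le T/8$. Present each $y_i$ for $An$ rounds, then $x'$ for $\lceil T/4\rceil$ rounds, and then $x$ for the remaining rounds, of which there are at least $T/4$. Assume that all rounds are good and that every cell of $x$ contains some $y_i$.

At $y_i$, action 1 has index at least $1/2$ by (5). Another action that has been played $n$ times there has index at most $\frac12-\frac\rho2+\frac\rho8+\frac\rho4<\frac12$, by (2) with radius zero. Hence action 1 is played at least $n$ times at each $y_i$. Its pseudocount at $x$ is at least $n$ from then on.

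If no action $a\ge2$ is played $n$ times at $x'$, then action 1 is played there at least $T/8$ times, at total cost at least $\rho T/16$.

Otherwise take such an $a$. By (2) with radius $\rho$, its index at $x$ always exceeds $\frac12+\frac{3\rho}8$. Until action 1 is played at $x$, its index there is at most $\frac12+\frac{3\rho}8$ by (5). So it is never played at $x$, at total cost at least $\rho T/8$.

The assumed event has probability at least $p/2$, which completes the proof. ∎

**Proof of Theorem 2.** *Upper bound.* Except with probability $1/(2t^2)$, every action with $\hat N_t(a)\ge1$ satisfies
$$|\hat Q_t(a)-Q(x_t,a)|\le h+\beta_t\big/\big(2\sqrt{\hat N_t(a)}\big).$$
For a faithful estimator, use (2) with radius $h$, since that ball contains a cell of $x_t$. For Algorithm 1, use (4) with $B=G$. Comparing the indices of $a_t$ and of a best action bounds the regret of such a round by $2h+3\beta/\sqrt{n_t}$, where $n_t=\hat N_t(a_t)+1$. This bound is trivial if $n_t=1$. The exceptional rounds contribute at most 1 in expectation.

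We now use the bucketing argument of [10]. Fix $a$ and $m$, and distribute the contexts of rounds with $a_t=a$ and $n_t\le m$, in order, among $m$ lists. Some cell of $x_t$ contains fewer than $m$ earlier entries, so some list has no entry in that cell. Append $x_t$ to this list. Every list then consists of fresh terms, and has length at most $M$.

So at most $AMm$ rounds have $n_t\le m$, and the $i$th smallest $n_t$ is at least $i/(AM)$. This gives $\sum_tn_t^{-1/2}\le2\sqrt{AMT}$.

*Lower bound.* Lemma 7 gives $R_T\ge\min\{T,\beta\sqrt{AMT}\}/1600$. Put $\rho=\min\{h,1\}/6$. If $\rho<12\beta\sqrt{AM/T}$, this already proves the claim.

Otherwise choose $x$ whose cells all have diameter above $4\rho$. While some cell of $x$ contains no selected point, select a point of that cell at distance at least $2\rho$ from $x$. Every selected point is fresh, so at most $M$ are selected. Lemma 8 gives $R_T\ge\rho T/32$, and averaging the two bounds proves the claim. ∎

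## B Proofs: Random Gates

Here $c,K>0$ depend only on $d$ and the hyperplane distribution, and may change from line to line. Let $o$ be the centre of the cube. A set of hyperplanes *encloses* the ball $B(x,\rho)$ if $d+1$ of them bound a simplex that contains the ball in its interior and lies in $B(x,4d\rho)$. For a gate that includes these $d+1$ hyperplanes, every cell meeting $B(x,\rho)$ lies in $B(x,4d\rho)$.

**Lemma 9 (enclosure).** *For $x\in\mathcal X$, $\rho\le1$ and $j\ge d+1$, a set of $j$ independent random hyperplanes encloses $B(x,\rho)$ with probability at least $\psi(j\rho)$, where $\psi(s)=(1-e^{-cs})^{d+1}$.*

*Proof.* Let $f_0,\dots,f_d$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\max_if_i\cdot y\ge|y|/d$. Let $E_i$ consist of the hyperplanes $\{y:v\cdot(y-x)=s\}$ with $|v-f_i|\le1/(2d)$ and $\rho<s\le2\rho$. Each $E_i$ has probability at least $c\rho$.

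One hyperplane from each $E_i$ encloses the ball, because their normals satisfy $\max_iv_i\cdot y\ge|y|/(2d)$. Split the hyperplanes into $d+1$ groups of size at least $\lfloor j/(d+1)\rfloor$. Group $i$ meets $E_i$ with probability at least $1-e^{-cj\rho}$, independently of the other groups. ∎

**Lemma 10 (surrounding a context).** *Let $\rho\le1/16$, and fix $U$ gates, each having at most $d$ hyperplanes that meet $B(o,8\rho)$. Independently draw $x$ uniformly from $B(o,2\rho)$ and $m=8^dU$ points $y_i$ uniformly from the shell $4\rho\le|y-o|\le8\rho$. With probability at least $1/2$, every cell of $x$ contains some $y_i$.*

*Proof.* At most $2^dU$ cells meet $B(o,8\rho)$. Within this ball, each such cell $G$ is defined by at most $d$ linear inequalities. Choose a unit vector $v$ having nonnegative inner product with their inward normals. Translation by $6\rho v$ maps $G\cap B(o,2\rho)$ into the part of $G$ in the shell.

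Writing $\mu_G=\Pr(x\in G)$, we get $\Pr(y_i\in G)\ge4^{-d}\mu_G$. The usual missing-mass estimate bounds the failure probability by
$$\sum_G\mu_G\exp(-m4^{-d}\mu_G)\le2^dU\cdot\frac{4^d}{em}=\frac1e.\qquad∎$$

**Lemma 11 (a fresh sequence).** *For the gates of Theorem 4, there is a deterministic sequence of at least $cUk^d$ contexts, each of which is fresh with probability at least $c$.*

*Proof.* We use lattice points on stacked paraboloids, a familiar configuration in incidence geometry. Let $n=\lfloor U^{1/(d+1)}\rfloor$ and
$$y_{z,j}=\Big(\frac zn,\ \frac{|z|^2-j}{n^2}\Big),\qquad z\in\{1,\dots,n\}^{d-1},\quad1\le j\le n^2 .$$
These $n^{d+1}$ points have norm at most $d$. Order them by increasing $j$, breaking ties arbitrarily.

Fix $(z,j)$ and any $\zeta\in\mathbb R^{d-1}$ with $|\zeta-z|\le1/4$. On $\mathbb R^{d-1}\times\mathbb R$, the affine function $\phi(y',y'')=n^2y''-2n\zeta\cdot y'+|\zeta|^2+j$ satisfies
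$$\phi(y_{z',j'})=|z'-\zeta|^2+j-j'.$$
This is at most $1/16$ at $y_{z,j}$, and at least $9/16$ at every earlier point. So each hyperplane $\{\phi=\theta\}$ with $1/16<\theta<9/16$ strictly separates $y_{z,j}$ from its predecessors. Viewed as graphs over $y'$, these hyperplanes have bounded slopes filling a ball of radius $1/(2n)$. For each slope, their intercepts fill an interval of length $1/(2n^2)$.

Put $\rho=1/(2k)$. A *copy* of the configuration is its image under $y\mapsto x+\rho y/d$, where $B(x,\rho)\subset\mathcal X$. This map preserves slopes and scales the intercept intervals by $\rho/d$. The density of a random hyperplane in slope–intercept coordinates is bounded below on bounded sets. Hence it separates a given point of a copy from its predecessors in that copy with probability at least $c\rho n^{-(d+1)}\ge c/(kU)$.

If $k<2d+2$, use a single copy centred at $o$.

Otherwise use $\Omega(k^d)$ copies, centred on a grid of spacing $10d\rho$ in $[1/4,3/4]^d$, and list them one after another. Fix a point and a gate. By Lemma 9, the gate's first $\lfloor k/2\rfloor$ hyperplanes enclose the ball of that point's copy with probability at least $c$. This excludes all other copies from the point's cell. Independently, one of the remaining hyperplanes excludes its predecessors in the same copy with probability at least $c/U$.

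In both cases each gate independently makes the point fresh with probability at least $c/U$. The point is therefore fresh with probability at least $1-e^{-c}$. ∎

**Proof of Theorem 4.** *Lower bound.* Lemmas 7 and 11 give $R_T\ge c\min\{T,\beta\sqrt{AUk^dT}\}$.

Take $\rho=c'h_0$ for a small constant $c'\le1/16$. The hypothesis of Lemma 10 always holds if $k\le d$. If $k>d$, it fails with probability at most $U(Kk\rho)^{d+1}\le1/2$, because a random hyperplane meets $B(o,8\rho)$ with probability at most $K\rho$.

By averaging, there are a fixed $x$ and $m=8^dU$ fixed points, at distance at least $2\rho$ from $x$, that meet every cell of $x$ with probability at least $1/4$. If $\rho\ge12\beta\sqrt{Am/T}$, Lemma 8 gives $R_T\ge ch_0T$. Otherwise $h_0T\le K\beta\sqrt{AUT}$, and the first bound suffices.

*Upper bound.* Put $\rho=Lh_0$, where $L$ is a large constant multiple of $\log T$. We may assume $k>d$, $Uk^d\le T$ and $\rho\le1$, since otherwise the bound is trivial. Then $\rho\ge1/T$, so at most $(KT)^d$ balls of radius $\rho$ centred in $\mathcal X$ cover $\mathcal X$.

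We have $-\log(1-\psi(s))\ge c\min\{s,s^{d+1}\}$ for all $s>0$. At $s=k\rho$ we also have $U\min\{s,s^{d+1}\}\ge L$. So a given ball is enclosed by no gate with probability at most $e^{-cL}$, and a union bound gives $h\le8d\rho$ with probability at least $1-1/T$.

Since $k$ halfspaces produce at most $\sum_{j\le d}\binom kj\le(k+1)^d$ signatures, $M\le U(k+1)^d$. Now apply Theorem 2. ∎

**Proof of Theorem 5.** Two contexts on the same sides of all hyperplanes in the pool have the same cells. Hence $M\le(n+1)^d$, whatever $U$ is.

Take $\rho=K\log T/n$ with $K$ large. The claim is trivial if $\rho>1$. Otherwise, by Lemma 9, the pool encloses every ball of a minimal $\rho$-cover of $\mathcal X$ with probability at least $1-1/T$. Except with probability $n^{d+1}\exp(-U/n^{d+1})\le1/T$, every $(d+1)$-tuple from the pool is used by some gate. On both events $h\le8d\rho$. Theorem 2 then gives $R_T\le K(T\log T/n+\beta\sqrt{An^dT})$, which is the stated bound. ∎

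## C Proof: Asymptotic Inconsistency

Constants $c,K$ may now depend on the network, $C$ and the learning rates. Let $q_1=1-\xi$, $q_2=\xi$ and $\ell_a=\operatorname{logit}q_a$. We show that the two networks can become trapped near $q_1$ and $q_2$. Write $N(a)$ for the number of plays of $a$ so far. All context distributions below have densities, so we ignore null sets of contexts.

**Step 1: a potential.** We use a supermartingale argument in the style of [11]. For weights $\Theta$ of the network for action $a$, put
$$e_u(x)=\operatorname{logit}p_u(x)-\ell_a(x),\qquad \mathcal E_a(x)=\sum_ue_u(x)^2,\qquad\bar{\mathcal E}_a(\Theta)=\operatorname*{ess\,sup}_{x\in D}\mathcal E_a(x).$$
The outputs are Lipschitz in $\Theta$, uniformly in $x$. So $\bar{\mathcal E}_a$ is continuous on the weight cube, and its zero set $W_a$ is compact. This set is nonempty: the first layer can compute $\pm\operatorname{logit}\xi$, and each later unit can copy a predecessor.

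Let $V_a$ be the squared distance from the current weights to $W_a$, with the squared coordinates of layer $i$ weighted by $\lambda^i$. The constant $\lambda>0$ is chosen below.

Suppose $a$ is played at $x$ with learning rate $\eta$, and the reward has mean $q_a(x)$. For a unit $u$, let $w,z$ be its active weights and input. Let $w^*,z^*$ be the corresponding values at a nearest point of $W_a$. Then $w^*\cdot z^*=\ell_a$, because $\epsilon<q_a<1-\epsilon$. Clipping the weights does not increase their distance to $w^*$, so the expected change of $|w-w^*|^2$ is at most
$$-2\eta(p_u-q_a)\big[(w\cdot z-\ell_a)-w^*\cdot(z-z^*)\big]+K\eta^2 .$$

Since $\operatorname{logit}p_u$ lies between $\ell_a$ and $w\cdot z$, we have $(p_u-q_a)(w\cdot z-\ell_a)\ge\epsilon(1-\epsilon)e_u^2$. Also $|p_u-q_a|\le|e_u|/4$. The nonzero entries of $z-z^*$ are errors $e_{u'}$ of units in the preceding layer, and there are none for the first layer. By the AM–GM inequality, the expected change is at most
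$$-c\eta e_u^2+K\eta\sum_{u'}e_{u'}^2+K\eta^2.$$

Sum over units, and choose $\lambda$ so small that each layer's negative terms absorb the positive terms from the next layer. For a suitable constant $K_0$, the potential $\Phi_a=V_a+K_0\sum_{n>N(a)}\eta_n^2$ then satisfies
$$\mathbb E[\text{change in }\Phi_a\mid\text{past},x,a]\le-c\eta\,\mathcal E_a(x).\tag{6}$$
For an arbitrary reward, the change is at most $K\eta$. Put $\Phi=\Phi_1+\Phi_2$. Fix $\delta>0$ such that $\Phi<12\delta$ forces each network to be within $1/32$ of its $q_a$.

Call a round *contrary* if it starts with $\Phi<12\delta$, and either action 1 is played with $\xi\ge9/16$ or action 2 is played with $\xi\le7/16$. The played action's estimate then trails the other by at least $1/16$, so its bonus is at least $1/16$. The round therefore increments a counter whose value is at most $256C^2\log t$. There are finitely many counters, so for $t\ge2$,
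$$\text{at most }K\log t\text{ of the first }t\text{ rounds are contrary.}\tag{7}$$

**Step 2: reaching the trap.** Consider an auxiliary environment with reward means $q_a$, whose contexts are drawn from history-dependent densities on $D$. The means in (3) lie in $(0,1)$. So an event about finitely many rounds that has positive auxiliary probability also has positive probability on problem (3). In the auxiliary environment, each $\Phi_a$ is a nonnegative supermartingale.

Both actions are played infinitely often. Indeed, if one is played only $n$ times, its index is at least $\beta_t/\sqrt n$. For large $t$ the other can then be played only when one of its active counters is at most $4n$, which happens finitely often.

For $j=1,2,\dots$ and $a=1,2$ in turn, run the following stage. Draw each context uniformly from $\{x\in D:\mathcal E_a(x)\ge\bar{\mathcal E}_a/2\}$, computed at the current weights, for at least one round and until $V_a\le1/j$.

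By compactness, $\bar{\mathcal E}_a$ is bounded away from zero while $V_a\ge1/j$. In an unending stage, the conditional decrements in (6) would therefore have infinite sum, because $\sum\eta_n=\infty$. This has probability zero for a nonnegative supermartingale. So all stages end and $\liminf\Phi_a=0$. Supermartingale convergence gives $\Phi\to0$ almost surely.

Interrupt this procedure as soon as $\Phi<\delta$, and thereafter draw contexts uniformly from $\{x\in D:\xi\le7/16\}$. By the maximal inequality, $\Phi$ stays below $2\delta$ with probability at least $1/2$. On that event, (7) gives $N(1)/t\to1$. Hence, for all large $t_0$, the event
$$E=\{\text{after }t_0\text{ rounds, }\Phi<2\delta\text{ and }N(1)\ge t_0/2\}$$
has positive probability on problem (3).

**Step 3: staying in the trap.** Return to problem (3) and condition on $E$. Let $\tau$ be the first $t\ge t_0$ such that, after round $t$, either $\Phi\ge12\delta$ or $N(1)<t/4$.

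In a round $t\in(t_0,\tau]$, inequality (6) applies unless the round is a contrary play of action 1. Since $n\eta_n^2\le\sum_i\eta_i^2$, such a play has learning rate at most $K/\sqrt t$. Apply (7) on dyadic intervals. The bounds $K\eta$ for these plays sum to at most
$$\sum_{j\ge0}\frac{K\log(2^{j+1}t_0)}{\sqrt{2^jt_0}}\le\delta$$
for large $t_0$. So the stopped potential, plus the unspent part of this budget $\delta$, is a nonnegative supermartingale starting below $3\delta$. The probability that $\Phi$ reaches $12\delta$ by time $\tau$ is thus at most $1/4$.

A context has $\xi\le7/16$ with probability $3/8$. For large $t_0$, Hoeffding's inequality and a union bound show that, with probability at least $3/4$, every interval $(t_0,t]$ contains at least $\frac38(t-t_0)-\frac t{16}$ such contexts. On this event, (7) shows that at a finite $\tau$ we would have
$$N(1)\ge\frac{t_0}2+\frac38(\tau-t_0)-\frac\tau{16}-K\log\tau\ge\frac\tau4,$$
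again for large $t_0$. Hence $\tau=\infty$ with conditional probability at least $1/2$.

When $\tau=\infty$, (7) shows that action 2 is played in all but $O(\log T)$ of the first $T$ rounds that have $\xi\ge5/8$. Each such play costs $\frac32-2\xi$. The strong law of large numbers gives
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T}T\ge2\int_{5/8}^{3/4}\Big(\frac32-2\xi\Big)\,d\xi=\frac1{32},$$
which proves Theorem 6. ∎
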